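# Stochastic online optimization. One-point nonlinear multi-armed bandits on an arbitrary convex set. Upper and lower bounds via metric entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a gradient-free mirror descent method for convex stochastic online optimization with one noisy function value per step. Both the feasible set $Q$ and the norm are arbitrary. The number of steps is governed by $\mathcal H(Q)=\sup_{r>0}r\ln\mathcal N(Q,r)$, where $\mathcal N$ is the covering number. For every set and every norm, we prove that $\mathcal H(Q)^2$ is, up to logarithms, the best possible coefficient in the $\varepsilon^{-4}$ bound for Lipschitz losses. For $l_p$-balls with $1\le p<2$ and the Euclidean norm, we find the minimax number of steps as a function of both the dimension and the accuracy. At fixed accuracy it is linear in the dimension.

**Keywords:** mirror descent, gradient-free methods, inexact oracle, online optimization, multi-armed bandits, metric entropy, lower bounds.

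## 1. Introduction

This paper strengthens the one-point part of Theorem 1 of Gasnikov, Krymova, Lagunovskaya, Usmanova and Fedorenko [1]. There the feasible set $Q\subset\mathbb R^n$ lies in an $l_p$-ball of radius $R$, with $1\le p\le2$ and $1/p+1/q=1$. The observed values have second moment at most $B^2$. Developing the smoothing approach of [2], that paper reaches average regret $\varepsilon$ in

$$\tilde O\big(B^2M^2R^2n^{1+2/q}/\varepsilon^4\big)\qquad\text{or}\qquad\tilde O\big(B^2LR^2n^{1+2/q}/\varepsilon^3\big)$$

steps, for losses that are $M$-Lipschitz or $L$-smooth in $l_2$. For $\gamma$-strongly convex losses, $R^2n^{1+2/q}$ becomes $n^2\varepsilon/\gamma$. The authors conjecture that the dependence on $n$ cannot be improved.

Later work mostly improved the dependence on $\varepsilon$. The best general bound is now $\tilde O(B^2n^3/\varepsilon^2)$ [3], [4], [5]. A corresponding high-probability lower bound for very long horizons is given in [5] (see the account in [4]). On the Euclidean ball, Rajaraman and Han [6] proved that $n^2/\varepsilon^4$ is optimal in a range of accuracies. The upper bounds just listed depend on the set only through its dimension and its asphericity. For bounded losses, He and Zhang [4] leave open the behaviour on an individual set at intermediate horizons.

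Our main result is Theorem 1 of Section 3. It replaces $R^2n^{1+2/q}$ by the square of

$$\mathcal H(Q)=\sup_{r>0}\,r\ln\mathcal N(Q,r),$$

where $\mathcal N(Q,r)$ is the least number of balls of radius $r$ that cover $Q$. The set and the norm are arbitrary, and a localized version of $\mathcal H$ covers the strongly convex case. Up to logarithms, the bounds are never worse than the one-point bounds of [1], and they can be smaller by a factor $n^2$. Theorem 2 shows that the new coefficient is optimal for each individual set, in every norm for Lipschitz losses and in Euclidean norms for smooth losses. Theorem 3 treats $l_p$-balls. It shows that the conjecture of [1], read at fixed accuracy, fails for every $1<p<2$.

The idea is to adapt one Gaussian distribution to the norm and to the set at the same time. It smooths the losses, as in [7], and its dual defines the prox-structure. The latter is the perturbed leader of [8] in the form given in [9]; anisotropic perturbations also appear in [10]. To relate the best Gaussian to entropy, we apply the extremal argument of Figiel and Tomczak-Jaegermann [11] and Pisier's inequality [12] to a pair of bodies. We then extract a cube in the manner of Elton [13]. The lower bounds use testing arguments as in [14], [15]. They also use a hidden comparator, related to the wall function of [16] and the construction of [17].

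For a general set, our bounds match in an interval of accuracies determined by the set, not at all accuracies. We do not optimize logarithms, estimate arithmetic cost, or treat two-point feedback.

## 2. Mirror descent with a Gaussian prox-structure for stochastic online optimization

Let $|\cdot|$ be the standard Euclidean norm, and let $\|\cdot\|$ be an arbitrary norm with dual $\|\cdot\|_*$. Covering numbers refer to $\|\cdot\|$. Let $Q$ be a convex body of diameter $D$ in this norm; for a set without interior, replace $\mathbb R^n$ by its affine hull. We must choose $x^t\in Q$ so as to minimize

$$\mathrm{Regret}_N=\frac1N\sum_{t=1}^Nf_t(x^t)-\min_{x\in Q}\frac1N\sum_{t=1}^Nf_t(x).\tag{1}$$

We write $h_K$ for the support function of a body $K$, and $\|\cdot\|_K$ for the norm with unit ball $K=-K$. The vector $G$ is standard Gaussian, and $s$ is a vector of independent uniform signs. The letters $c,C$ denote positive absolute constants.

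Fix $\varepsilon>0$, $\gamma\ge0$ and a convex body $S\subset Q$. Put

$$K=\{v\in S-S:\ \gamma|v|^2\le\varepsilon\},\qquad\Delta=\gamma\max_{v\in S-S}|v|^2.\tag{2}$$

Scaling $v$ into $K$ gives

$$|\langle z,v\rangle|\le h_K(z)\max\{1,|v|\sqrt{\gamma/\varepsilon}\},\qquad v\in S-S.\tag{3}$$

Let $\zeta$ be a nondegenerate centred Gaussian vector and $w=E\,h_K(\zeta)$. Let $\Xi^{t-1}$ be the $\sigma$-algebra of the past at step $t$. In this section the method receives vectors $g^t$ satisfying the following **condition**:

1. $g^t=y_t\zeta^t$, where $\zeta^t$ is a copy of $\zeta$ independent of $\Xi^{t-1}$, and $E[y_t^2\mid\Xi^{t-1},\zeta^t]\le\beta^2$.

Write $\bar g^t=E[g^t\mid\Xi^{t-1}]$. Take any $x^0\in S$ and define

$$\varphi_t(\theta)=\max_{u\in S}\Big\{\langle\theta,u\rangle-\frac\gamma8\sum_{i=0}^{t-1}|u-x^i|^2\Big\},\qquad\Phi_t(\theta)=E_\zeta\,\varphi_t(\theta+\beta\sqrt t\,\zeta).$$

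The method is mirror descent in dual averaging form:

$$x^t=\nabla\Phi_t(\theta^{t-1}),\qquad\theta^t=\theta^{t-1}-g^t,\qquad\theta^0=0.\tag{4}$$

The function $\Phi_t$ is convex and smooth. Its gradient is an average of maximizers, so $x^t\in S$.

**Lemma 1.** *Under condition 1,*

$$E\max_{u\in S}\sum_{t=1}^N\Big(\langle\bar g^t,x^t-u\rangle-\frac\gamma4|x^t-u|^2\Big)\le C\ln^2\Big(2N+\frac\Delta\varepsilon\Big)\Big(\beta w\sqrt N+\frac{\beta^2w^2}\varepsilon\Big)+\frac\Delta4.$$

*Proof.* Let $u_0$ attain $\varphi_t(\theta)$. The maximized expression at $u\in S$ is at most $\varphi_t(\theta)-\gamma t|u-u_0|^2/8$. By (3),

$$\varphi_t(\theta+z)\le\varphi_t(\theta)+\langle z,u_0\rangle+h_K(z)+\frac{2h_K(z)^2}{\varepsilon t}.$$

Gaussian concentration gives $E\,h_K(\zeta)^2\le Cw^2$. Hence the nonnegative convex function $m(\sigma)=E\varphi_t(\theta+\sigma\zeta)-\varphi_t(\theta)$ is at most $\sigma w+C\sigma^2w^2/(\varepsilon t)$. Take $\sigma=\beta\sqrt t$ and $\sigma'=\sqrt{\sigma^2+y^2}$ for a nonrandom $y$. By convexity,

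$$m(\sigma')-m(\sigma)\le(\sigma'-\sigma)\frac{m(2\sigma')}{\sigma'}\le y^2\frac{m(2\sigma')}{\sigma'^2}.$$

Therefore, for all $\theta$ and $y$,

$$E\,\Phi_t(\theta+y\zeta)\le\Phi_t(\theta)+a_ty^2,\qquad a_t=\frac{2w}{\beta\sqrt t}+\frac{Cw^2}{\varepsilon t}.\tag{5}$$

Since $\varphi_{t+1}\le\varphi_t$, this gives $\Phi_{t+1}\le\Phi_t+a_t\beta^2$. Also $\Phi_1(0)\le a_1\beta^2$.

Next we allow $y$ to depend on $\zeta$. For a $\Xi^{t-1}$-measurable $\theta$, put

$$\psi_\theta(z)=\tfrac12\Phi_t(\theta+z)+\tfrac12\Phi_t(\theta-z)-\Phi_t(\theta).$$

This function is even and convex, so $\psi_\theta(yz)$ is nondecreasing in $|y|$. Moreover,
$$0\le\psi_\theta\le\tfrac12h_{S-S}\le\tfrac12\sqrt{1+\Delta/\varepsilon}\,h_K.$$
Given $\Xi^{t-1}$ and $\zeta^t$, the event $|y_t|>2^{i-1}\beta$ has probability at most $4^{1-i}$. Using (5) and $\beta w\le a_t\beta^2\sqrt t$, we get

$$\begin{aligned}E[\psi_\theta(2g^t)\mid\Xi^{t-1}]&\le\sum_{i\ge0}4^{1-i}E_\zeta\psi_\theta(2^{i+1}\beta\zeta)\\&\le\sum_{i\ge0}\min\big\{16a_t\beta^2,\ 2^{2-i}\beta w\sqrt{1+\Delta/\varepsilon}\big\}\le Ca_t\beta^2\ln(2N+\Delta/\varepsilon).\end{aligned}\tag{6}$$

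Let $\eta^t=\sum_{i\le t}(g^i-\bar g^i)$. Convexity and (4) give

$$\Phi_{t+1}(\theta^t)\le\Phi_t(\theta^{t-1})-\langle g^t,x^t\rangle+2\psi_{\theta^{t-1}}(g^t)+a_t\beta^2.$$

The point $\eta^t$ is the midpoint of $\eta^{t-1}+2g^t$ and $\eta^{t-1}-2\bar g^t$. Jensen's inequality therefore gives

$$E[\Phi_{t+1}(\eta^t)\mid\Xi^{t-1}]\le\Phi_t(\eta^{t-1})+E[\psi_{\eta^{t-1}}(2g^t)\mid\Xi^{t-1}]+a_t\beta^2.$$

Finally, $\theta^N+\eta^N=-\sum_t\bar g^t$ and $\varphi_{N+1}\le\Phi_{N+1}$. So the maximum in the lemma is at most

$$\sum_t\langle\bar g^t,x^t\rangle+\Phi_{N+1}(\theta^N)+\Phi_{N+1}(\eta^N)+\Delta/4.$$

Take expectations and sum the two recursions. The linear terms cancel, and (6) bounds the rest. □

It remains to choose $\zeta$. In Section 3 the query is displaced by $TG$, and $\zeta=T^{-\top}G$. This leads to the quantity

$$\Gamma(K)=\min_{T\text{ invertible}}E\|TG\|\cdot E\,h_K(T^{-\top}G).\tag{7}$$

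The minimum exists, because the product is invariant under scaling of $T$ and is at least a positive multiple of the condition number of $T$.

We say that a convex body $X$ **has a $(k,r)$-cube** if there is a linear map $A:\mathbb R^n\to\mathbb R^k$ such that $AX$ contains a translate of $[-r,r]^k$ and $E\|A^\top s\|_*\le k$. Call a sign vector *good* if $\|A^\top s\|_*\le8k$. By Markov's inequality, at least $7/8$ of all sign vectors are good.

We use four known facts.

- **Pisier's inequality** [12, Ch. 2]. For any norm on $\mathbb R^n$ and any measurable map $F$ from $\mathbb R^n$ into its unit ball, the matrix $Y=E[F(G)G^\top]$ satisfies $E\|YG\|\le C\ln2n$.
- **Sudakov's inequality and its dual** [18, §3.3]. A body $K$ is covered by $\exp(C(Eh_K(G))^2/\tau^2)$ Euclidean balls of radius $\tau$. Each such ball is covered by $\exp(C\tau^2(E\|G\|)^2/r^2)$ balls of radius $r$ in $\|\cdot\|$.
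- **The Rogers–Shephard inequality** [19]. For a convex body $X\subset\mathbb R^d$, $\operatorname{vol}(X-X)\le4^d\operatorname{vol}X$.
- **The Haussler–Long lemma** [20]. Let $V\subset\{1,\dots,m\}^d$. Let $k$ be the largest number of coordinates on which the projection of $V$ contains a product of two-element sets. Then $\#V\le\sum_{i\le k}\binom di\binom m2^i$.

**Lemma 2.** *Let $X$ be a convex body and $K=X-X$.*

*(a) $\mathcal H(X)\le\mathcal H(K)\le4\mathcal H(X)$ and $\mathcal H(K)\le C\,\Gamma(K)$.*

*(b) If $X$ has a $(k,r)$-cube, then $\mathcal H(X)\ge ckr$.*

*(c) $X$ has a $(k,r)$-cube with $kr\ge c\,\Gamma(K)/\ln^42n$.*

*In particular, taking $X=K/2$, every symmetric convex body $K$ satisfies*

$$c\,\mathcal H(K)\le\Gamma(K)\le C\,\mathcal H(K)\ln^42n.\tag{8}$$

*Proof.* All the notions involved are unchanged when one invertible linear map is applied to both $X$ and the unit ball. So assume that $T=I$ is optimal in (7). Put $\alpha=E\|G\|$ and $\omega=E\,h_K(G)$.

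(a) The first claim follows from $\mathcal N(X,r)\le\mathcal N(K,r)\le\mathcal N(X,r/2)^2$. For the second, apply both Sudakov inequalities with $\tau^2=r\omega/\alpha$. They give $\ln\mathcal N(K,r)\le C\alpha\omega/r$.

(b) A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of all sign vectors, and $-s$ is good whenever $s$ is. Hence there are at least $\max\{2,\frac78e^{k/8}\}$ good vectors at pairwise Hamming distance at least $k/4$. Let $x_s\in X$ be preimages of the corresponding vertices of the cube. Then
$$\|x_s-x_{s'}\|\ge\frac{r\langle s,s-s'\rangle}{8k}\ge\frac r{16}.$$
Thus $\ln\mathcal N(X,r/33)\ge ck$.

(c) Let $F_1$ and $F_2$ be the gradients of $\|\cdot\|$ and $h_K$. They exist almost everywhere and take values in the dual unit ball and in $K$, respectively. Each matrix $Y_j=E[F_j(G)G^\top]$ is the Hessian at zero of a Gaussian smoothing of a convex function. It is therefore symmetric and positive semidefinite. By homogeneity, $\operatorname{tr}Y_1=\alpha$ and $\operatorname{tr}Y_2=\omega$.

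The derivative of the product (7) at $T=I$ in a direction $U$ equals $\operatorname{tr}U(\omega Y_1-\alpha Y_2)$. It vanishes for all $U$, so
$$Y_1/\alpha=Y_2/\omega=:Y,\qquad\operatorname{tr}Y=1.$$
For some $d$, the $d$-th largest eigenvalue of $Y$ is at least $1/(d(1+\ln n))$. Let $e_1,\dots,e_d$ be the leading orthonormal eigenvectors.

For any norm, the expected norm of $\sum_i\lambda_iG_ie_i$ is nondecreasing in each $|\lambda_i|$. It is also at least $\sqrt{2/\pi}$ times the same expectation with signs in place of the $G_i$. Applying Pisier's inequality to $F_1$ and $F_2$, we obtain, with $\Theta=C\ln^22n$,

$$E\Big\|\sum_{i\le d}s_ie_i\Big\|_*\le\frac{\Theta d}\alpha,\qquad E\Big\|\sum_{i\le d}s_ie_i\Big\|_K\le\frac{\Theta d}\omega.\tag{9}$$

Let $X'$ be the orthogonal projection of $X$ onto the span of $e_1,\dots,e_d$. In these coordinates let $W=[-\tau,\tau]^d$, where $\tau=\omega/(2\Theta d)$. By (9), a uniform point of $W$ has expected $K$-norm at most $1/2$. So $W'=W\cap(X'-X')$ has at least half the volume of $W$. We have

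$$\int\operatorname{vol}\big(W'\cap(X'+z)\big)\,dz=\operatorname{vol}W'\cdot\operatorname{vol}X'.$$

The integrand vanishes outside a translate of $2(X'-X')$, whose volume is at most $8^d\operatorname{vol}X'$. Hence some translate of $X'$ covers at least a fraction $16^{-d}$ of $W$.

Average over shifts of a grid in $W$ with $32^d$ nodes and step $\tau/16$. For some shift, at least $2^d$ nodes lie in this translate. The Haussler–Long lemma now gives a set $I$ of $k$ coordinates with $2^d\le(496\,ed/k)^k$, so $k\ge cd$. By convexity, the projection of $X$ onto these coordinates contains a cube with edge $\tau/16$.

Set $Ax=\frac{\alpha k}{\Theta d}(\langle e_i,x\rangle)_{i\in I}$. By (9), $E\|A^\top s\|_*\le k$. Thus $X$ has a $(k,r)$-cube with $kr=\alpha\omega k^2/(64\Theta^2d^2)$. □

**Example 1.** Let $Q=B_p^n(R)$ and $\|\cdot\|=\|\cdot\|_\nu$, where $1\le p,\nu\le\infty$. Taking $T=I$ gives $\mathcal H(Q)\le CRn^{1/\nu+1/q}\ln2n$. The map $A=n^{1/\nu}I$ gives an $(n,Rn^{1/\nu-1/p})$-cube, so this bound is sharp up to the logarithm. For $\nu=2$ its square is, up to logarithms, the coefficient $R^2n^{1+2/q}$ of [1]. □

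## 3. One-point nonlinear multi-armed bandits

As in [1], the losses are defined on the $\mu_0$-neighbourhood $Q_{\mu_0}$ of $Q$, here taken in the norm $\|\cdot\|$. At step $t$ a method chooses $x^t\in Q$ and one query $x\in Q_{\mu_0}$. It then receives a number $\tilde f_t(x)$. The loss $f_t$ may depend on the whole past, but not on the method's fresh randomness. We include $f_t$ in $\Xi^{t-1}$. The following **conditions** are imposed on $Q_{\mu_0}$:

2. $f_t$ is $\gamma$-strongly convex in $l_2$, where $\gamma=0$ means convex;
3. given the past and the method's randomness, $|E\tilde f_t(x)-f_t(x)|\le\delta$ and $E\tilde f_t(x)^2\le B^2$;
4. $|f_t(x)-f_t(x')|\le M\|x-x'\|$;
5. $\|\nabla f_t(x)-\nabla f_t(x')\|_*\le L\|x-x'\|$.

One of conditions 4 and 5 may be absent, in which case its constant is $\infty$. For the Euclidean norm, conditions 3–5 follow from conditions 5–7 of [1]. Put

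$$\mu=\max\Big\{\frac\varepsilon M,\sqrt{\frac\varepsilon L}\Big\},\qquad\Lambda=\ln\frac{4nB(1+D/\mu)}\varepsilon.$$

We assume throughout that $\mu\le\mu_0$ and $\delta\le\varepsilon\le B$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\Lambda$.

Condition 3 gives $|f_t|\le2B$. By convexity, $f_t$ is Lipschitz on $Q$ with constant $M_0=\min\{M,4B/\mu_0\}$. Choose a convex body $S\subset Q$ such that

$$\max_{x\in Q}\min_{u\in S}\|x-u\|\le\frac\varepsilon{4M_0}.\tag{10}$$

The choice $S=Q$ is always allowed. Restricting the minimum in (1) to $S$ changes it by at most $\varepsilon/4$.

Define $K$ by (2). Take an optimal $T$ in (7), scaled so that $E\|TG\|=\mu/(C_1\sqrt\Lambda)$. Put $Z=TG$ and $\zeta=T^{-\top}G$. The function $G\mapsto\|TG\|$ has Lipschitz constant at most $\sqrt{\pi/2}\,E\|TG\|$. For a large absolute constant $C_1$, Gaussian concentration and (8) give

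$$P\big(\|Z\|>\mu/8\big)\le\frac\varepsilon{256B(1+D/\mu)},\qquad w\le\frac{C\Lambda^{9/2}\mathcal H(K)}\mu.\tag{11}$$

To keep the queries in $Q_{\mu_0}$, we use the cutoff

$$\chi(z)=\min\{1,(2-8\|z\|/\mu)_+\},\qquad\bar\chi=E\chi(Z)\ge\tfrac12.$$

At step $t$ draw a fresh copy $(Z^t,\zeta^t)$ of $(Z,\zeta)$ and use in (4) the vector

$$g^t=\bar\chi^{-1}\chi(Z^t)\,\tilde f_t(x^t+Z^t)\,\zeta^t.\tag{12}$$

If $\chi(Z^t)=0$, query $x^t$ instead and set $g^t=0$. Condition 1 holds with $\beta=2B$.

Fix $u\in S$ and let $v=x^t-u$. Apply Gaussian integration by parts to the compactly supported Lipschitz function $\chi(z)f_t(x^t+z)$. With expectations over $G$ only, it gives

$$\langle\bar g^t,v\rangle\ge\bar\chi^{-1}E\big[\chi(Z)\,\partial_vf_t(x^t+Z)\big]-4B\,E|\partial_v\chi(Z)|-2\delta\,E|\langle\zeta,v\rangle|.\tag{13}$$

For the first term, condition 2 gives

$$\partial_vf_t(x^t+Z)\ge f_t(x^t+Z)-f_t(u+Z)+\gamma|v|^2/2.$$

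The law of $Z$ weighted by $\chi/\bar\chi$ is symmetric and supported in the ball of radius $\mu/4$. Averaging over it does not decrease $f_t$. It increases $f_t$ by at most $\min\{M\mu/4,L\mu^2/32\}\le\varepsilon/4$. So the first term of (13) is at least $f_t(x^t)-f_t(u)-\varepsilon/4+\gamma|v|^2/2$.

The derivative $\partial_v\chi$ is at most $8D/\mu$ in absolute value and vanishes for $\|z\|<\mu/8$. By (11), the second term costs at most $\varepsilon/8$. If $\delta\le\varepsilon/(16w)$, then by (3) the third costs at most $\varepsilon/8+\gamma|v|^2/8$. Altogether,

$$f_t(x^t)-f_t(u)\le\langle\bar g^t,x^t-u\rangle-\frac\gamma4|x^t-u|^2+\frac\varepsilon2\qquad\text{for all }u\in S.$$

By (10) and Lemma 1, $E\,\mathrm{Regret}_N\le\varepsilon$ once $N$ exceeds a quantity $\tilde O(1+\Delta/\varepsilon+B^2w^2/\varepsilon^2)$. The logarithms that arise are $O(\Lambda)$, since $\mathcal H(K)\le2nD$ and, by strong convexity, $\Delta\le32B$.

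The term $\Delta/\varepsilon$ can be dropped. Indeed, if $\Delta>\varepsilon$, then $K$ contains a vector $v$ with $\gamma|v|^2=\varepsilon$. Conditions 2, 4 and 5 give $\varepsilon\le\min\{2M\|v\|,L\|v\|^2\}$, so $\|v\|\ge\mu/2$ and $\mathcal H(K)\ge c\mu$. Hence $\Delta/\varepsilon\le32B/\varepsilon\le CB^2\mathcal H(K)^2/(\mu\varepsilon)^2$. We have proved the following.

**Theorem 1.** *Let the convex body $Q$ and the norm be arbitrary. Assume conditions 2, 3 and at least one of 4, 5. Let $S$ satisfy (10), define $K$ by (2), and suppose that $\delta\le c\,\varepsilon\mu/(\Lambda^{9/2}\mathcal H(K))$. Then the method (4), (12) ensures $E\,\mathrm{Regret}_N\le\varepsilon$ for all $N\ge N(\varepsilon)$, where*

$$N(\varepsilon)=\tilde O\Big(1+\frac{B^2\mathcal H(K)^2}{\mu^2\varepsilon^2}\Big).$$

*The main term is listed in Table 1.*

*Table 1*

| | convex $f_t$ | $\gamma$-strongly convex $f_t$, with $K=(S-S)\cap B_2^n(\sqrt{\varepsilon/\gamma})$ |
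|---|---|---|
| *Conditions 3, 4* | $\tilde O\big(B^2M^2\mathcal H(S)^2/\varepsilon^4\big)$ | $\tilde O\big(B^2M^2\mathcal H(K)^2/\varepsilon^4\big)$ |
| *Conditions 3, 5* | $\tilde O\big(B^2L\,\mathcal H(S)^2/\varepsilon^3\big)$ | $\tilde O\big(B^2L\,\mathcal H(K)^2/\varepsilon^3\big)$ |

If losses are charged at the queries rather than at $x^t$, the expected regret grows by at most $\varepsilon/4$.

For the Euclidean norm, Example 1 and the volume bound $\mathcal H(K)\le2n\sqrt{\varepsilon/\gamma}$ recover all four one-point bounds of [1]. The noise level of [1] can also be kept, up to logarithms. To do so, add $(E|Z|)^2I/n$ to the covariance of $Z$ and double $C_1$. The addition at most doubles $E|Z|$ and decreases the covariance of $\zeta$. Then $E|\langle\zeta,v\rangle|\le C\sqrt{n\Lambda}\,D/\mu$ in (13), so $\delta\le c\,\varepsilon\mu/(D\sqrt{n\Lambda})$ is admissible as well.

**Example 2.** Let $Q$ be the unit nuclear-norm ball of $d\times d$ matrices, and use the Frobenius norm. Taking $T=I$ gives $\mathcal H(Q)^2\le Cd^3$. The set contains the matrices with all entries equal to $\pm1/d$ of one sign. So the coefficient $R^2n^{1+2/q}$ of [1] is at least $d^4$ for every $p$. □

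## 4. Lower bounds

Let $N^*(\varepsilon)$ be the least $N$ for which some method guarantees $E\,\mathrm{Regret}_N\le\varepsilon$. In this section $\gamma=\delta=0$, and either $L=\infty$ or the norm comes from an inner product. We also assume

$$\varepsilon(D+\mu_0)\le\mu B.\tag{14}$$

In the Lipschitz case this reads $M(D+\mu_0)\le B$. All losses below are fixed before the game. They are observed with independent Gaussian noise of variance $B^2/2$.

Suppose that $Q$ has a $(k,r)$-cube with $r\ge b:=800\mu$. Translate $Q$ so that $AQ\supset[-r,r]^k$. Put $\lambda=\varepsilon/(25\mu)$, so that $\lambda b=32\varepsilon$. On $\mathbb R^k$ define

$$[v]^2=k|v|^2+\frac{\|A^\top v\|_*^2}{64},\qquad\Psi(z)=\lambda\max_{[v]^2\le2}\Big\{\langle v,z\rangle-\frac b{16}[v]^2\Big\}.\tag{15}$$

Then $\Psi\ge\Psi(0)=0$ and $|\nabla\Psi|^2\le2\lambda^2/k$. By strong concavity in $v$, the gradient of $\Psi$ is $8\lambda/(bk)$-Lipschitz.

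Each function $x\mapsto\Psi(Ax-z_0)$ is convex, with Lipschitz constant at most $8\sqrt2\lambda\le\varepsilon/(2\mu)\le M/2$. For an inner product norm, strong concavity in $A^\top v$ makes its gradient Lipschitz with constant at most $512\lambda/b\le L/2$. These properties persist when the maximum in (15) is restricted to a closed convex subset containing zero.

**Lemma 3.** *Let $s\in\{\pm1\}^k$ be uniform. Let $z$ be computed from at most $cB^2k^2/\varepsilon^2$ adaptively chosen noisy values of $\Psi(\cdot-bs)$. Then $E\,\Psi(z-bs)\ge4\varepsilon$.*

*Proof.* Let $s^{(i)}$ be $s$ with the $i$-th sign reversed. At any query $z'$,

$$|\Psi(z'-bs)-\Psi(z'-bs^{(i)})|\le2b\,|\partial_i\Psi(z'-bs)|+16\lambda b/k.$$

The squares of these differences sum over $i$ to at most $C\varepsilon^2/k$. Let $P_s$ be the law of the transcript of $N$ queries. The chain rule gives
$$\frac1k\sum_i\mathrm{KL}(P_s\|P_{s^{(i)}})\le\frac{CN\varepsilon^2}{B^2k^2}\le\frac18.$$
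By Pinsker's inequality, the average total variation distance is at most $1/4$. Hence any estimate $\hat s$ has expected Hamming error $E\,d_H(s,\hat s)\ge3k/8$.

Let $\phi(z)=\max_{[v]^2\le2}\langle v,z\rangle$, and let $\hat s$ minimize $\phi(z-b\hat s)$ over sign vectors. For good $s$ we have $[s/k]^2\le2$, so

$$\phi(z-bs)\ge\tfrac12\phi\big(b(s-\hat s)\big)\ge b\,d_H(s,\hat s)/k.$$

Therefore $E\phi(z-bs)\ge b(3/8-1/8)=b/4$. Since $\Psi\ge\lambda(\phi-b/8)$, the claim follows. □

We now play this game many times while keeping a single comparator. Put

$$N_1=\lfloor cB^2k^2/\varepsilon^2\rfloor+1,\qquad J=\max\big\{1,\lfloor c_1\Lambda^{-1}\min\{k,r^2/b^2\}\rfloor\big\}.$$

Split a horizon $N\le JN_1$ into at most $J$ phases of length at most $N_1$. Draw independent sign vectors $s^1,\dots,s^J$, and let $z^j=b(s^1+\dots+s^j)$.

In the *auxiliary game*, the loss in phase $j$ is $\Psi(Ax-z^j)$. Lemma 3, applied conditionally on the earlier phases, shows that every method has expected average loss at least $4\varepsilon$. These losses never exceed $B/2+CJ\varepsilon\le CkB$.

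In the *actual game*, the loss in phase $j$ is given by the same formula, with the maximum in (15) restricted by

$$\lambda\langle v,z^J-z^j\rangle\le\varepsilon.\tag{16}$$

If some $z^j$ lies outside $[-r,r]^k$, all actual losses are set to zero instead. By (14), the actual losses lie in $[0,B/2]$ on $Q_{\mu_0}$, so all the required conditions hold. When all $z^j$ lie in the cube, there is $x_*\in Q$ with $Ax_*=z^J$. By (16), its loss is at most $\varepsilon$ at every step.

In that case the two losses agree at $x$ whenever

$$\langle\nabla\Psi(Ax-z^j),\,z^J-z^j\rangle\le\varepsilon.\tag{17}$$

In the auxiliary game, $z^j$ and all decisions and queries of phase $j$ are independent of $s^{j+1},\dots,s^J$. At each such point, the left side of (17) is therefore a sum of random signs whose squared coefficients total at most $2048J\varepsilon^2/k$.

Let $\mathcal E$ be the event that (17) fails at one of these $2N$ points, or that some $z^j$ leaves the cube. For $J=1$ this event is empty. Otherwise Hoeffding's inequality gives

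$$P(\mathcal E)\le2Ne^{-k/(4096J)}+2kJe^{-r^2/(2Jb^2)}.$$

We have $k\le n$ and $N\le Ck^3B^2/\varepsilon^2$. So a small absolute constant $c_1$ makes $P(\mathcal E)$ smaller than any prescribed constant multiple of $\varepsilon/(kB)$.

Run both games with the same noise and the same internal randomness. Outside $\mathcal E$, their transcripts and incurred losses coincide, by induction on $t$. Hence in the actual game

$$E\,\mathrm{Regret}_N\ge4\varepsilon-\varepsilon-CkB\,P(\mathcal E)\ge2\varepsilon.$$

The same bound holds for some fixed choice of the signs. Together with Lemma 2(a),(c), this proves the next theorem.

**Theorem 2.** *Under the assumptions of this section, if $Q$ has a $(k,r)$-cube and $\mu\le r/800$, then*

$$N^*(\varepsilon)\ge\frac{cB^2k^2}{\varepsilon^2}\max\Big\{1,\frac1\Lambda\min\Big\{k,\frac{r^2}{\mu^2}\Big\}\Big\}.\tag{18}$$

*For every convex body and every norm there are $k$ and $r$ with $kr\ge c\,\mathcal H(Q)/\ln^42n$ such that*

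$$N^*(\varepsilon)=\tilde\Theta\Big(\frac{B^2\mathcal H(Q)^2}{\mu^2\varepsilon^2}\Big)\qquad\text{whenever}\quad\frac r{800\sqrt k}\le\mu\le\frac r{800}.$$

In particular, fix any $Q$ and any norm. A bound $N^*(\varepsilon)\le C_QB^2M^2/\varepsilon^4$ valid for all admissible parameters must have $C_Q\ge c\,\mathcal H(Q)^2/\ln^82n$. For an inner product norm, the same is true of a bound $C_QB^2L/\varepsilon^3$.

The argument also covers the second column of Table 1 when $S=Q=-Q$. Take a cube of the body $K/2\subset Q$ and add the known function $\gamma|x|^2/2$ to all losses. This reveals nothing and costs the comparator at most $\varepsilon/8$. So Theorem 2 holds with $\mathcal H(K)$ in place of $\mathcal H(Q)$, provided that on $Q_{\mu_0}$ the added function is at most $B/5$ and satisfies conditions 4 and 5 with constants $M/2$ and $L/2$.

For $l_p$-balls of high dimension we need one more family, whose minimizers are sparse.

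**Lemma 4.** *Let $\|\cdot\|=|\cdot|$, $1\le m\le n$ and $a=400\mu$. Suppose that $Q$ contains all vectors with at most $m$ nonzero coordinates, each equal to $a/\sqrt m$. Then $N^*(\varepsilon)\ge cB^2nm/\varepsilon^2$.*

*Proof.* Choose $m$ disjoint blocks of $l=\lfloor n/m\rfloor$ coordinates. Generate $u$ independently in each block. With probability $1/2$ the block is zero. Otherwise it has one entry $a/\sqrt m$, in a uniformly chosen position. The remaining coordinates are zero. At every step use the loss

$$f_u(x)=\frac\varepsilon{2\mu}\Big(\sqrt{2a^2+|x|^2-2\langle x,u\rangle}-a\Big).$$

The radicand equals $2a^2-|u|^2+|x-u|^2$, and $|u|\le a\le D$. So $f_u$ is convex, has minimizer $u$, and satisfies conditions 4 and 5. By (14), $0\le f_u\le B/\sqrt2$ on $Q_{\mu_0}$. The radicand is also at least $|x|^2/2$, which gives

$$|f_u(x)-f_{u'}(x)|\le\frac\varepsilon\mu\,\frac{|\langle x,u-u'\rangle|}{|x|},$$

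with the convention $0/0=0$.

Let $P_{i0}$ be the law of the transcript given that block $i$ is zero. Let $P_{ij}$ be its law given that position $j$ of that block is chosen. Denote the queries by $z^t$. Conditioning on an event of probability $1/2$ at most doubles a nonnegative expectation. Hence

$$\sum_{i,j}\mathrm{KL}(P_{i0}\|P_{ij})\le\frac{C\varepsilon^2}{mB^2}\sum_{i,j}E_{i0}\sum_{t\le N}\frac{(z^t_{ij})^2}{|z^t|^2}\le\frac{2C\varepsilon^2N}{mB^2}.$$

For $N\le cB^2m^2l/\varepsilon^2$, the average of $\mathrm{TV}(P_{i0},P_{ij})$ is thus at most $1/2$. Any rule identifies block $i$ with probability at most $\frac12+\frac1{2l}\sum_j\mathrm{TV}(P_{i0},P_{ij})$.

Round each block of $x^t$ to the nearest possible value, and let $m_t$ be the number of wrong blocks. Then $Em_t\ge m/4$ and $|x^t-u|^2\ge m_ta^2/(4m)$. It follows that

$$E\big[f_u(x^t)-f_u(u)\big]\ge\frac\varepsilon{2\mu}\cdot\frac{a\,Em_t}{12m}>4\varepsilon.$$

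Since $ml\ge n/2$, the lemma follows. □

Now let $Q=B_p^n(R)$ with $1\le p<2$. Use the Euclidean norm, take $L=\infty$, and put $\kappa=MR/\varepsilon\ge800$.

For the upper bound, take $m=\lceil(4\kappa)^{2p/(2-p)}\rceil$. Keeping only the $m$ largest coordinates of $x\in Q$ changes it by at most $Rm^{1/2-1/p}\le\varepsilon/(4M)$. So $S=Q\cap B_1^n(Rm^{1/q})$ satisfies (10). By Example 1, $\mathcal H(S)=\tilde O(R\sqrt n\,m^{1/q})$. Since $\kappa^2m^{2/q}\le m$, Theorem 1 gives $\tilde O(B^2nm/\varepsilon^2)$ steps. With $S=Q$ it gives $\tilde O(B^2n^{1+2/q}\kappa^2/\varepsilon^2)$.

A third bound is the main result of [3]. For convex losses with values in $[0,1]$ on any convex body, and centred sub-Gaussian noise of constant scale, the cumulative regret is $\tilde O(n^{3/2}\sqrt N)$ with high probability. After rescaling, this gives $\tilde O(B^2n^3/\varepsilon^2)$ steps.

For the lower bound, take $m=\lfloor(\kappa/800)^{2p/(2-p)}\rfloor\ge1$. If $m\le n$, then $400\mu m^{1/p-1/2}\le R$ and Lemma 4 applies. If $m>n$, the cube of Example 1 has $k=n$ and $r=Rn^{1/2-1/p}\ge800\mu$, so (18) applies. We obtain the following.

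**Theorem 3.** *Let $Q=B_p^n(R)$ with $1\le p<2$, and let the losses be convex and $M$-Lipschitz in $l_2$. Assume $\kappa=MR/\varepsilon\ge800$, $\varepsilon/M\le\mu_0$ and $M(2R+\mu_0)\le B$. Let condition 3 hold with centred sub-Gaussian noise of scale $O(B)$. Then, with constants depending on $p$,*

$$N^*(\varepsilon)=\tilde\Theta\Big(\frac{B^2}{\varepsilon^2}\min\big\{n\kappa^{2p/(2-p)},\ n^{1+2/q}\kappa^2,\ n^3\big\}\Big).$$

*The sub-Gaussian assumption is needed only for the upper bound with $n^3$.*

This answers the question raised in [1] for convex losses. By Theorem 2 and Example 1, the factor $n^{1+2/q}$ cannot be lowered if the powers of $\varepsilon$ are kept. But for $1<p<2$ it is not the true dependence on the dimension: with the other parameters fixed, $\tilde O(n)$ steps suffice. The same upper bound holds under conditions 3 and 5 alone, since one can choose $m$ using $M_0=4B/\mu_0$.

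We finish with a set on which Theorem 1 is sharp over a long range of accuracies.

**Example 3.** A seller tunes a nondecreasing price schedule for $n$ quality levels and observes one noisy value of a convex loss each day. Take

$$Q=\{0\le x_1\le\dots\le x_n\le1\},\qquad\|x\|=|x|/\sqrt n.$$

The entropy bound for monotone functions [21, Theorem 2.7.5] gives $\ln\mathcal N(Q,r)\le C/r$, so $\mathcal H(Q)\le C$. By Theorem 1,

$$\tilde O(B^2M^2/\varepsilon^4)\qquad\text{or}\qquad\tilde O(B^2L/\varepsilon^3)$$

days suffice. The bounds of [1] are larger by a factor $n^2$ for every $p$, and the bound of [3] grows as $n^3$.

For $k\le n$, take $k$ consecutive blocks of $\lfloor n/k\rfloor$ coordinates. Let $(Ax)_i$ be $k/n$ times the sum over block $i$. Then $\|A^\top s\|_*\le k$. The common value on block $i$ can vary freely in $[(i-1)/k,i/k]$, so $Q$ has a $(k,1/(4k))$-cube. Apply (18) with $k=\lfloor1/(3200\mu)\rfloor$. Under (14), both bounds are optimal up to logarithms for all $1/n\le3200\mu\le1$. □

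## 5. Conclusion

We have obtained one-point methods for an arbitrary convex set and norm by fitting a single Gaussian distribution to both. The extremal problem that selects this distribution also produces a family of hard losses. This identifies $\mathcal H(Q)^2$, up to logarithms, as the optimal coefficient in the $\varepsilon^{-4}$ bound for every norm and in the $\varepsilon^{-3}$ bound for Euclidean norms. For Lipschitz losses on $l_p$-balls with $p<2$, Theorem 3 gives the joint dependence on dimension and accuracy. For a general set, the minimax number of steps outside the interval of Theorem 2 is not determined here.
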